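\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\SAT}{\textsc{Satisfaction}\xspace}
\newcommand{\EXPN}{\textsc{Expansion}\xspace}
\newcommand{\VC}{\textsc{\#VC}\xspace}
\newcommand{\Sat}{\text{\textsc{Sat}}}
\newcommand{\Rae}{\text{\textsc{Rae}}}
\newcommand{\Bz}{\text{\textsc{Bz}}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof that computing satisfaction\\ in societies with opinion leaders is \#P-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an opinion leader-follower model, each actor chooses one of two actions, the followers revise their choices under the influence of their leaders, and a quota determines the collective decision. The \emph{satisfaction} of an actor counts the initial choices of the society that lead to the action this actor chose. Molinero, Riquelme and Serna proved that computing it is \#P-hard for \emph{odd-OLF} models, in which each follower adopts the majority opinion of an odd number of leaders.

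We give a short proof of this theorem. We use their graph construction, but choose the quota and the actor so that a single satisfaction value determines the number of vertex covers of a graph. No intermediate problem is needed. With one more leader and its followers, the construction shows that the problem remains \#P-hard under the simple majority rule, with in-degrees at most three.

\smallskip
\noindent
\textbf{Keywords} Opinion leader-follower model. Satisfaction measure. Simple majority. Vertex cover. Banzhaf value. Counting complexity.
\end{abstract}

\section{Introduction}

According to the theory of the two-step flow of communication~\cite{KL55}, many people settle their opinions only after listening to a few influential members of their society. Van den Brink et al.~\cite{BRS11} expressed this idea as a model of collective choice, the \emph{opinion leader-follower model} (OLF), in which a round of influence is followed by a simple majority vote. They also defined the \emph{satisfaction} measure, which records how often the outcome agrees with the initial inclination of an actor.

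Molinero et al.~\cite{MRS16} allowed an arbitrary quota in the vote, obtaining the \emph{generalized} OLF (gOLF), and introduced two further families, the \emph{oblivious} and the \emph{non-oblivious influence models}. Their main theorem states that computing satisfaction is \#P-hard for odd-OLF, a subfamily common to all three. Their proof has several stages. It starts from the problem of counting the vertex covers that contain exactly two thirds of the vertices, whose hardness is taken from Hoffmann~\cite{Hof10}. This is reduced to an auxiliary problem, \EXPN, which asks how many coalitions influence exactly a given number of actors. An odd-OLF is then interpreted as an oblivious influence model, and satisfaction is expressed through the expansion values of a modified influence graph. A second reduction, based on that expression, completes the argument.

Here we prove the same theorem with one reduction from the ordinary problem of counting vertex covers. We take the quota equal to the number of followers. The society then decides $1$ exactly when all the followers do, and the satisfaction of a distinguished leader can be read off from the definition. The size restriction on the covers, the auxiliary problem, the influence models and the formula that connects them are no longer needed. As in~\cite{MRS16}, every follower in the hard instances has in-degree $3$. The only external result we use is the classical hardness of counting vertex covers~\cite{Val79,PB83}.

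The ingredients have earlier sources. Up to the number of copies of each edge, our graph is the one built for \EXPN in~\cite[Theorem~1]{MRS16}. Recovering the number of vertex covers from the Banzhaf value of an added player is an idea used by Aziz~\cite{Azi08} for games given by their minimal winning coalitions, and by Molinero et al.~\cite{MRS15} for influence games without the restriction to two layers. The latter paper also describes vertex covers by a quota that requires every vertex to be influenced. Our contribution is to observe that, with a suitable quota and actor, this direct approach works on the two layered graph of~\cite{MRS16}.

The reduction extends in a few lines to the simple majority rule, for which hardness was conjectured in~\cite[Section~7]{MRS16}. The same authors returned to the subject in~\cite{MRS18,MRS19}. The first of these articles establishes hardness under simple majority for influence models in which influence requires unanimity, whereas our followers obey the majority of their leaders. We have not had access to the text of these two articles, so our comparison of proofs refers to~\cite{MRS16}, and we claim no priority for the majority case.

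Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:hard} contains the complete proof of the main theorem, and Section~\ref{sec:maj} extends it to simple majority. In Section~\ref{sec:cons} we recover the remaining hardness results of~\cite{MRS16}. Some conclusions and an open problem close the paper.

\section{Preliminary concepts}
\label{sec:prelim}

Our terminology is that of~\cite{MRS16}. A society is a directed graph $G=(V,E)$ with $n$ vertices, called \emph{actors}, and $P(i)$ is the set of predecessors of $i\in V$. The graph is \emph{two layered bipartite} if no vertex has both a predecessor and a successor. In that case the vertices with a successor are the \emph{opinion leaders}, those with a predecessor are the \emph{followers}, and the isolated ones are the \emph{independent actors}.

\subsection{Opinion leader-follower models}

\begin{definition}\label{def:golf}
A \emph{gOLF} $\cM=(G,r,q)$ consists of a two layered bipartite graph $G$, a rational number $r\in[1/2,1]$ and a \emph{quota} $q\in\{1,\dots,n\}$. Given an \emph{initial decision vector} $x\in\{0,1\}^V$, let $a_i$ and $b_i$ be the numbers of predecessors of $i$ with initial decision $1$ and $0$, respectively, and let $t_i=\lceil r|P(i)|\rceil$. The \emph{final decision} of $i$ is
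\begin{equation}\label{eq:rule}
c_i(x)=\begin{cases}
1 & \text{if } a_i\geq t_i>b_i,\\
0 & \text{if } b_i\geq t_i>a_i,\\
x_i & \text{otherwise.}
\end{cases}
\end{equation}
The \emph{collective decision} $C_\cM(x)$ is $1$ if at least $q$ actors have final decision $1$, and is $0$ otherwise.

The model is an \emph{OLF} if $n$ is odd and $q=(n+1)/2$. It is an \emph{odd-OLF} if $r=1/2$ and every follower has odd in-degree.
\end{definition}

In an odd-OLF, rule~\eqref{eq:rule} says that each follower adopts the majority among the initial decisions of its predecessors, while all other actors keep their initial decisions.

\subsection{The satisfaction measure and vertex covers}

\begin{definition}
Actor $i$ is \emph{satisfied} by $x$ if $C_\cM(x)=x_i$. Its \emph{satisfaction} $\Sat_\cM(i)$ is the number of vectors $x\in\{0,1\}^V$ by which it is satisfied.
\end{definition}

A \emph{vertex cover} of an undirected graph is a set of vertices that meets every edge. We are concerned with two counting problems.

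\begin{quote}
\SAT\\
Instance: A model $\cM$ and one of its actors $i$.\\
Output: $\Sat_\cM(i)$.

\medskip
\VC\\
Instance: A simple undirected graph $H$.\\
Output: The number $\vc(H)$ of vertex covers of $H$.
\end{quote}

As usual, \#P-hardness refers to polynomial time Turing reductions. The problem \VC, which is the graph form of counting the solutions of a monotone 2-CNF formula, is \#P-hard~\cite{Val79,PB83}.

\section{The hardness of the satisfaction problem}
\label{sec:hard}

A \emph{block} is a set of followers having the same predecessors. In an odd-OLF the members of a block reach the same final decision, which we call the decision of the block. When the blocks are large, the votes of the leaders can be ignored.

\begin{lemma}\label{lem:blocks}
Let $k$ and $m$ be positive integers. Consider an odd-OLF with quota $km$ whose followers are partitioned into blocks of size $k$ and which has fewer than $k$ other actors. Its collective decision is $1$ if and only if at least $m$ blocks decide $1$.
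\end{lemma}

\begin{proof}
If $b$ blocks decide $1$, then $kb+\ell$ actors have final decision $1$, for some $0\leq \ell<k$. This number is at least $km$ if and only if $b\geq m$.
\end{proof}

We can now prove the main theorem of~\cite{MRS16} (Theorem~2 there).

\begin{theorem}\label{the:main}
\SAT is \#P-hard on odd-OLF models, even if every follower has in-degree~$3$.
\end{theorem}

\begin{proof}
Let $H$ be an instance of \VC with $p$ vertices and $m$ edges. Deleting an isolated vertex halves $\vc(H)$, and the case $m\leq 1$ is trivial, so we may assume that $H$ has no isolated vertices and that $m\geq 2$. Set $k=p+3$.

The leaders of $G$ are the vertices of $H$ and a new vertex $z$. For each edge $uv$ of $H$, there is a block $B_{uv}$ of $k$ followers with predecessors $u$, $v$ and $z$ (see Figure~\ref{fig:red}). Let $\cM_H=(G,1/2,km)$. By Lemma~\ref{lem:blocks}, the collective decision is $1$ if and only if all $m$ blocks decide $1$.

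Given $x$, let $U=\{v\in V(H)\mid x_v=1\}$.
\begin{itemize}
\item If $x_z=1$, the block $B_{uv}$ decides $1$ if and only if $u\in U$ or $v\in U$. Hence the collective decision is $1$ exactly when $U$ is a vertex cover, and $z$ is satisfied for $\vc(H)$ sets $U$.
\item If $x_z=0$, the block $B_{uv}$ decides $1$ if and only if $u\in U$ and $v\in U$. As $H$ has no isolated vertices, the collective decision is $1$ exactly when $U=V(H)$, and $z$ is satisfied for the other $2^p-1$ sets $U$.
\end{itemize}
The initial decisions of the $km$ followers are arbitrary, so
\begin{equation}\label{eq:main}
\Sat_{\cM_H}(z)=2^{km}\bigl(\vc(H)+2^p-1\bigr).
\end{equation}
Both constructing $\cM_H$ and solving~\eqref{eq:main} for $\vc(H)$ take polynomial time.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  actor/.style={circle,draw,inner sep=2.5pt},
  block/.style={rectangle,draw,rounded corners,minimum width=14mm,minimum height=6mm}]
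\node[actor,label=above:$1$] (h1) at (0,1) {};
\node[actor,label=above:$2$] (h2) at (1,1) {};
\node[actor,label=above:$3$] (h3) at (2,1) {};
\draw (h1)--(h2);
\draw (h2)--(h3);
\node at (1,0.3) {$H$};
\node[actor,label=above:$1$] (v1) at (4.5,1.8) {};
\node[actor,label=above:$2$] (v2) at (5.7,1.8) {};
\node[actor,label=above:$3$] (v3) at (6.9,1.8) {};
\node[actor,label=above:$z$] (z) at (8.4,1.8) {};
\node[block] (b1) at (5.3,0) {$B_{12}$};
\node[block] (b2) at (7.4,0) {$B_{23}$};
\foreach \s in {v1,v2,z} \draw[->] (\s)--(b1);
\foreach \s in {v2,v3,z} \draw[->] (\s)--(b2);
\node[actor,densely dashed,label=above:$w$] (w) at (10.2,1.8) {};
\node[block,dashed] (b3) at (10.2,0) {};
\draw[->,dashed] (w)--(b3);
\end{tikzpicture}
\caption{A graph $H$ and the society built from it. Each box is a block of $k$ followers. The dashed part is used only in Theorem~\ref{the:maj}.\label{fig:red}}
\end{figure}

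\begin{example}
The path in Figure~\ref{fig:red} has five vertex covers, namely $\{1,3\}$ and the four sets containing vertex $2$. Here $k=6$, so $\cM_H$ has $4$ leaders, $12$ followers and quota $12$. The leader $z$ is satisfied by $2^{12}(5+7)$ of the $2^{16}$ initial decision vectors.
\end{example}

\section{The simple majority rule}
\label{sec:maj}

To obtain an OLF we keep the quota $km$ and enlarge the society until this quota is a simple majority.

\begin{theorem}\label{the:maj}
\SAT is \#P-hard on models that are both OLF and odd-OLF, even if every follower has in-degree $1$ or $3$.
\end{theorem}

\begin{proof}
Let $\cM'_H$ be obtained from $\cM_H$ by adding a leader $w$ and $m-1$ blocks of $k$ followers whose only predecessor is $w$. There are now $p+2=k-1$ leaders and $2m-1$ blocks, hence $2km-1$ actors. So the quota $km$ is the simple majority quota, and Lemma~\ref{lem:blocks} still applies.

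If $x_w=0$, the new blocks decide $0$, and the collective decision is $1$ if and only if all $m$ old blocks decide $1$, just as in $\cM_H$. Thus $z$ is satisfied by $2^{k(m-1)}\Sat_{\cM_H}(z)$ vectors with $x_w=0$.

All majorities in $\cM'_H$ are taken over sets of odd size. Reversing every initial decision therefore reverses every final decision and the collective decision. This operation changes $x_w$ and preserves whether $z$ is satisfied, so the vectors with $x_w=1$ contribute the same amount. We obtain
\[
\Sat_{\cM'_H}(z)=2^{k(m-1)+1}\,\Sat_{\cM_H}(z),
\]
and by~\eqref{eq:main} this value yields $\vc(H)$ in polynomial time.
\end{proof}

\section{Influence models and related measures}
\label{sec:cons}

The preceding proofs make no use of influence models. We recall them now in order to derive the other hardness statements of~\cite{MRS16}.

Let $G=(V,E)$ be a directed graph with positive vertex labels $f$. The \emph{spread of influence} $F(X)$ of $X\subseteq V$ is obtained from $X$ by adding, for as long as possible, a vertex $i$ that has at least $f(i)$ predecessors in the current set. We write $X(x)=\{i\in V\mid x_i=1\}$.

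\begin{definition}
Fix $(G,f)$, a quota $q$ and a set $N\subseteq V$. For $x\in\{0,1\}^V$, let $A(x)=F(X(x)\cap N)$.
In the \emph{oblivious influence model}, the collective decision is $1$ if and only if $|A(x)|\geq q$.
In the \emph{non-oblivious influence model}, an actor $i\in N$ has final decision $1$ if and only if $i\in F(X(x))$, an actor $i\notin N$ applies~\eqref{eq:rule} with $a_i=|P(i)\cap A(x)|$, $b_i=|P(i)\setminus A(x)|$ and $t_i=f(i)$, and the collective decision is $1$ if and only if at least $q$ final decisions are $1$.
\end{definition}

Given an odd-OLF $\cM=(G,1/2,q)$, let $N$ be the set of actors that are not followers. Set $f(i)=1$ for $i\in N$, and $f(i)=(|P(i)|+1)/2$ otherwise. The next observation comes from~\cite[Lemmas~3 and~4]{MRS16}, and we include its proof.

\begin{lemma}\label{lem:same}
With these choices, $A(x)=\{i\in V\mid c_i(x)=1\}$ for every $x$, and both influence models have collective decision function $C_\cM$.
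\end{lemma}

\begin{proof}
An actor $i\in N$ has no predecessors, so it belongs to $A(x)$, and likewise to $F(X(x))$, if and only if $x_i=1$. The predecessors of a follower lie in $N$, so the follower belongs to $A(x)$ if and only if a majority of them have initial decision $1$. This proves the formula for $A(x)$ and the oblivious case. It also shows that, in the non-oblivious model, the actors in $N$ keep their decisions and the followers use the same numbers $a_i,b_i,t_i$ as in Definition~\ref{def:golf}.
\end{proof}

Together with Theorems~\ref{the:main} and~\ref{the:maj}, this gives the following.

\begin{corollary}
\SAT is \#P-hard on OLF, on gOLF, and on both kinds of influence models, even for two layered bipartite graphs with in-degrees at most $3$.
\end{corollary}

The collective decision function of an odd-OLF $\cM$ is monotonic, so it defines a simple game with winning coalitions $\cW=\{X(x)\mid C_\cM(x)=1\}$. The \emph{Rae index} and the \emph{Banzhaf value} of $i$ (see~\cite{DS79}) are
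\begin{align*}
\Rae(i)&=|\{X\in\cW\mid i\in X\}|+|\{X\subseteq V\mid X\notin\cW,\ i\notin X\}|,\\
\Bz(i)&=|\{X\in\cW\mid X\setminus\{i\}\notin\cW\}|.
\end{align*}

\begin{corollary}
The Rae index and the Banzhaf value are \#P-hard to compute for simple games given by an odd-OLF.
\end{corollary}

\begin{proof}
By definition, $\Rae(i)=\Sat_\cM(i)$. In $\cM_H$, the two cases in the proof of Theorem~\ref{the:main} show that $X$ wins and $X\setminus\{z\}$ loses if and only if $z\in X$ and $X\cap V(H)$ is a vertex cover other than $V(H)$. Hence $\Bz(z)=2^{km}(\vc(H)-1)$.
\end{proof}

Finally, given an odd-OLF and an integer $j$, the \EXPN problem asks for the number $e_j$ of vectors $x$ with $|A(x)|=j$. Its hardness, a step towards the main theorem in~\cite{MRS16}, now follows from the same construction, although with several oracle calls.

\begin{corollary}
On odd-OLF models, \EXPN is \#P-hard, and so is the restriction of \SAT to independent actors.
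\end{corollary}

\begin{proof}
Take $\cM_H$, which has $n=km+p+1$ actors. By Lemma~\ref{lem:same} and the two cases in the proof of Theorem~\ref{the:main},
\[
\sum_{j=km}^{n}e_j=|\{x\mid C_{\cM_H}(x)=1\}|=2^{km}\bigl(\vc(H)+1\bigr),
\]
which proves the first claim. For the second, we follow~\cite{MRS16} in adding an independent actor $i$ and setting the quota to $j+1$. Let $s$ be the number of old actors with final decision $1$. Then $i$ is satisfied if and only if either $x_i=1$ and $s\geq j$, or $x_i=0$ and $s\leq j$. Its satisfaction is therefore $2^n+e_j$.
\end{proof}

\section{Conclusions and open problems}

We have seen that the hardness of the satisfaction measure for odd-OLF follows from the single identity~\eqref{eq:main}. With one more leader and its followers, the same identity gives hardness under the simple majority rule. Each of these two reductions makes one oracle call. The polynomial time algorithms of~\cite{MRS16} for strong hierarchical and star models are separate results, which we have not revisited.

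Our societies have $\Theta(pm)$ actors for a graph with $p$ vertices and $m$ edges, because every block must outvote all the leaders. The reductions thus do not answer the question, raised in~\cite{MRS16}, of whether sub-exponential time algorithms can be excluded. It would be interesting to find an equally direct reduction with $O(p+m)$ actors.

\end{document}
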